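# A complexity classification of linear variational inequalities with a fixed matrix over products of polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract**

He's projection and contraction method solves a linear variational inequality on any compact convex set when the matrix is positive semidefinite. We determine which other matrices can be allowed. Fix a rational matrix with a block partition, let it act on arbitrarily many columns of unknowns, and constrain each block of rows by an arbitrary polytope in the unit cube. Suppose that every irreducible component, after its blocks are rescaled, is monotone or comes from a min–max problem that is concave in the maximizing variables. Then an $\varepsilon$-solution can be found in time polynomial in the input length and $1/\varepsilon$. For every other matrix this problem is PPAD-complete. When $\varepsilon$ is given in binary, the tractable matrices split further into a polynomial class and a CLS-complete class. The first dichotomy extends to polynomial operators.

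*Keywords:* Linear variational inequality; Projection; Product set; Dichotomy theorem; PPAD

## 1. Introduction

Let $M\in\mathbb Q^{n\times n}$ be fixed, together with a partition of its indices into $d\ge1$ blocks. For $u\in\mathbb R^{n\times m}$, let $u_i$ be the $i$th block of rows. We use the Frobenius inner product and study the problem

$$\text{LVI}(M)\qquad u\in\Omega=\Omega_1\times\dots\times\Omega_d,\qquad \operatorname{gap}(u):=\max_{v\in\Omega}\langle Mu+q,\,u-v\rangle\le\varepsilon. \tag{1}$$

The input consists of a rational $q\in\mathbb R^{n\times m}$, a rational $\varepsilon>0$, and nonempty polytopes $\Omega_i$ for the blocks $u_i$. The polytopes are given by rational inequalities, and their points have all entries in $[-1,1]$.

The blocks may be read as players or user classes, and the columns as links or markets. The matrix describes the interaction on one link, and each player ties the links together by its own constraints [10, 20]. The case $d=1$ allows arbitrary joint constraints.

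Three hypotheses are known to give efficient methods.

- The first is monotonicity, possibly after weighting the players as in Rosen [22]. Here He's method [15] needs only projections and products with $M$ and $M^{\mathrm T}$, whatever the convex set may be.
- The second is the existence of a weighted potential [10, 19].
- The third, which contains the second, is a min–max structure that is concave on one side [1, 21].

Our aim is to show that this list is complete.

A *weight matrix* is a diagonal matrix that is constant on each block. Draw an arc $i\to j$ when the block $M_{ij}$ is nonzero. The *components* of $M$ are the principal submatrices belonging to the strongly connected components of this graph, and $M$ is *irreducible* if it has only one. Positive semidefinite matrices need not be symmetric. For an irreducible $M$ consider two conditions.

**(A)** $DM$ is positive semidefinite for some weight matrix $D$ with positive weights.

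**(B)** $GM$ is symmetric for some weight matrix $G$ with nonzero weights, and the principal submatrix of $GM$ on the blocks of negative weight, if there are any, is negative semidefinite.

Theorems 2 and 3 give the following classification.

| Components of $M$ | $1/\varepsilon$ in unary | $\varepsilon$ in binary |
|---|---|---|
| All satisfy (A) | polynomial time | polynomial time |
| All satisfy (A) or (B), and some fails (A) | polynomial time | CLS-complete |
| Some satisfies neither | PPAD-complete | PPAD-complete |

Here PPAD is the complexity class of Brouwer fixed points and bimatrix equilibria [9], PLS is the class of local search, and $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ [13]. None of them is believed to be solvable in polynomial time.

For $d=1$ the three rows are the positive semidefinite matrices, the remaining symmetric matrices, and all others. Now take any class of rational matrices that is closed under direct sums. If its variational inequalities over polytopes are not PPAD-hard, then either all its members are positive semidefinite or all are symmetric. In this sense the hypothesis of [15] cannot be weakened.

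Earlier hardness results concern particular families of problems. They include polymatrix games that mix zero-sum and coordination edges [8], stationary points of quadratic programs [14], two-team games with independent adversaries [16], and min–max problems on product sets [5, 6]. The present result classifies every matrix, in the spirit of Schaefer's theorem on satisfiability [23]. The complementary question, with a fixed set and an arbitrary matrix, is studied in [2], where the Euclidean ball is shown to be tractable.

The algorithms in Sections 2 and 3 combine known ideas. The new part is the converse in Section 4. We show that any failure of (A), however slight, lets one player simulate every nonconvex quadratic cost with the help of the others. If (B) fails too, the players can simulate every quadratic min–max problem.

## 2. The method

Since $\Omega$ is a product, the gap is a sum of nonnegative terms, one for each block. Multiplying $Mu+q$ by positive weights therefore changes the gap by at most a constant factor.

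Moreover, the components can be treated one at a time. We solve a component after all those to which it has an arc, and absorb the blocks already computed into $q$. So let $M$ be irreducible, and let $\Delta$ be the diameter of $\Omega$. Put

$$e(u)=u-P_\Omega[u-(Mu+q)].$$

For $\tilde u=u-e(u)$ and $v\in\Omega$, the projection inequality gives $\langle Mu+q-e(u),\tilde u-v\rangle\le0$. Hence, for every matrix $M$,

$$\operatorname{gap}(\tilde u)\le\Delta\,\|I-M\|\,\|e(u)\|. \tag{2}$$

Under (A) we replace $(M,q)$ by $(DM,Dq)$ and use He's iteration.

**PC Algorithm** [15]. Start from $u^0\in\Omega$. While $e(u^k)\ne0$, set

$$u^{k+1}=u^k-\frac{\|e(u^k)\|^2}{\|(I+M^{\mathrm T})e(u^k)\|^2}\,(I+M^{\mathrm T})e(u^k).$$

Under (B), write $u=(x,y)\in X\times Y$, where $x$ collects the blocks of positive weight. Let

$$f(x,y)=\tfrac12\langle u,GMu\rangle+\langle Gq,u\rangle .$$

Then $|G|(Mu+q)=(\nabla_xf,-\nabla_yf)$, and $f$ is concave in $y$. Fix a rational $\lambda\ge\max\{1,\|GM\|\}$. For each $w$ the function

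$$f_w(x,y)=f(x,y)+\tfrac\lambda2\|x-w\|^2$$

is convex–concave, so its operator $(\nabla_xf_w,-\nabla_yf_w)$ has a positive semidefinite matrix. We use the usual proximal scheme for nonconvex–concave problems (cf. [21]).

**Proximal PC Algorithm.** Choose $w^0\in X$, $\eta>0$ and $T\ge1$. For $k=0,\dots,T-1$, use the PC Algorithm to find $(x^k,y^k)\in\Omega$ with gap at most $\eta$ for the operator of $f_{w^k}$, and set $w^{k+1}=x^k$. Return the pair for which $\|x^k-w^k\|$ is smallest.

## 3. Convergence

Throughout the paper, implied constants depend only on the fixed matrix and its partition.

**Theorem 1.** *Suppose that every component of $M$ satisfies (A) or (B). Let the $\Omega_i$ be any nonempty compact convex sets, and let $0<\varepsilon\le\Delta^2$. Then the method finds a point of gap at most $\varepsilon$ with $O((\Delta^2/\varepsilon)^6)$ projections and matrix multiplications, independently of $m$ and $q$.*

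**Proof.** For a positive semidefinite matrix and any exact solution $u^*$, Theorem 2 of [15] gives

$$\|u^{k+1}-u^*\|^2\le\|u^k-u^*\|^2-\|e(u^k)\|^2/\|I+M^{\mathrm T}\|^2 .$$

Summing and using (2), we reach gap $\eta$ within $O(1+(\Delta^2/\eta)^2)$ steps. This settles case (A).

In case (B), define

$$\varphi(x)=\max_{y\in Y}f(x,y),\qquad \Phi(w)=\min_{x\in X}\{\varphi(x)+\tfrac\lambda2\|x-w\|^2\}.$$

Let $(x,y)$ have gap at most $\eta$ for the operator of $f_w$. Convexity and concavity give $f_w(x,y')-f_w(x',y)\le\eta$ for all $(x',y')\in\Omega$. Thus $\varphi(x)+\frac\lambda2\|x-w\|^2\le\Phi(w)+\eta$, and for every $w'$,

$$\Phi(w')\le\Phi(w)+\eta-\tfrac\lambda2\|x-w\|^2+\tfrac\lambda2\|x-w'\|^2. \tag{3}$$

The gap of $(x,y)$ for the operator of $f$ is at most

$$\eta+\lambda\Delta\|x-w\|. \tag{4}$$

We have $\Phi\ge\min\varphi$ and $\Phi(w^0)\le\min\varphi+\lambda\Delta^2/2$. Summing (3) gives

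$$\min_{k<T}\|x^k-w^k\|^2\le\Delta^2/T+2\eta/\lambda .$$

By (4), it suffices to take $T$ of order $(\Delta^2/\varepsilon)^2$ and $\eta$ of order $\varepsilon^2/\Delta^2$. □

We have not tried to optimize the exponent.

**Theorem 2.** *For every $M$, the problem $\mathrm{LVI}(M)$ is in PPAD.*

*(i) If every component satisfies (A), it is solvable in time polynomial in the input length and $\log(1/\varepsilon)$.*

*(ii) If every component satisfies (A) or (B), it is solvable in time polynomial in the input length and $1/\varepsilon$. It is in CLS when $\varepsilon$ is given in binary.*

**Proof.** Convex quadratic programs can be solved exactly in polynomial time [18]. So $u\mapsto P_\Omega[u-(Mu+q)]$ is a Lipschitz self-map of the cube that can be evaluated in polynomial time. Finding a point that such a map moves by at most a given tolerance is in PPAD [12]. Now apply (2).

If $M$ is rational and positive semidefinite and $\Omega=\{u:Bu\le b\}$, an exact solution of (1) is obtained from the convex quadratic program

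$$\min\{\langle u,Mu+q\rangle+b^{\mathrm T}z:\ Bu\le b,\ z\ge0,\ Mu+q+B^{\mathrm T}z=0\}.$$

Indeed, by linear programming duality its minimum over $z$ is $\operatorname{gap}(u)$.

The weights in (A) form a semialgebraic set defined over $\mathbb Q$, so they can be chosen algebraic. We can therefore compute positive rational weights $D'$ within $\eta$ of $D$ in time polynomial in $\log(1/\eta)$. Adding $O(\eta)I$ to $D'M$ makes it positive semidefinite and changes gaps by $O(\eta m)$. This proves (i).

For a component satisfying (B), solve the inner problems exactly, and let $w^{k+1}$ be $x^k$ rounded to a grid of mesh $h$. By (3), the proof of Theorem 1 applies with $\eta=\lambda nmh^2/2$, and all numbers have polynomial length. This gives the time bound in (ii).

Finally, consider local search on the grid points $w$ of the cube. The cost is $\Phi(w)$, and the only neighbour of $w$ is the rounding $w'$ of the exact inner solution $x$. Both are computable in polynomial time. If $\Phi(w')\ge\Phi(w)$, then (3) with $\eta=0$ gives

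$$\|x-w\|\le\|x-w'\|\le h\sqrt{nm}.$$

By (4), this solves the component for a suitable $h$ of polynomial length. Since PLS is closed under polynomial-time Turing reductions [7], the whole problem is in PLS. It is therefore in $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ [13]. □

## 4. Hardness

Setting $\Omega_i=\{0\}$ outside one component reduces the problem for that component to $\mathrm{LVI}(M)$. In Lemmas 1–5 we therefore assume that $M$ is irreducible.

A *box problem* is a variational inequality on $[-1,1]^V$ with operator $N\xi+c$. We call $(N\xi+c)_v$ the *force* on the variable $v$. The gap is the sum of the nonnegative gaps of the single coordinates.

The reductions in Lemmas 1 and 2 run in polynomial time and *preserve accuracy*. By this we mean that the new $1/\varepsilon$ is bounded by a polynomial in the input length, the old $1/\varepsilon$, and the magnitudes of the input coefficients.

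### 4.1. Simulating box problems

Give each variable $v\in V$ a *type* $\tau(v)\in\{1,\dots,d\}$. A *channel* is a rational $n\times V$ matrix whose column $v$ is supported on the block $\tau(v)$. A matrix is *generated* if it is presented as

$$N=\operatorname{diag}(\mu)+\sum_k\omega_kA_k^{\mathrm T}MA_k, \tag{5}$$

with channels $A_k$ and rational $\mu\ge0$, $\omega_k\ge0$.

**Lemma 1.** *Box problems with generated matrices reduce to $\mathrm{LVI}(M)$, preserving accuracy.*

**Proof.** A rational weight $a/b=ab/b^2$ is a sum of polynomially many rational squares, because each power of two in the binary expansion of $ab$ is a sum of at most two squares. So we may assume $\omega_k=1$. Let $A_1,\dots,A_r$ be the channels, and put $N_0=\sum_k A_k^{\mathrm T}MA_k$.

We represent the diagonal term by the folding approximation of a parabola (cf. [4, 24]). For each $v$, put $g_0=(1+\xi_v)/2$ and introduce variables $g_1,\dots,g_h$ of type $\tau(v)$, with

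$$0\le g_j\le\min\{2g_{j-1},\,2-2g_{j-1}\},\qquad t_v:=1-4\sum_{j=1}^h4^{-j}g_j .$$

For $Q(g)=g(1-g)$ we have $4Q(g_{j-1})\ge g_j+Q(g_j)$, with equality when $g_j$ is at its upper bound. Also $4Q(g_0)=1-\xi_v^2$. Hence $t_v\ge\xi_v^2$ always, and $t_v\le\xi_v^2+4^{-h}$ when all $g_j$ are at their upper bounds.

Let $w$ list all the variables, old and new. Their feasible set is a product over the types. Let $a_j$ be a coordinate vector of $\mathbb R^n$ in the block given by the type of $w_j$. Let $\tilde c_j$ be the coefficient of $w_j$ in $c^{\mathrm T}\xi+\frac12\sum_v\mu_vt_v$. For a small $\delta>0$ define, column by column,

$$u(w)=\big[A_1\xi,\dots,A_r\xi,\ (\delta w_ja_j)_j\big],\qquad q=\big[0,\dots,0,\ (\delta^{-1}\tilde c_ja_j)_j\big].$$

The block $u(w)_i$ depends only on the variables of type $i$, and it determines them. So the image of the feasible set is a product of polytopes with explicit inequality descriptions. Furthermore,

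$$\langle Mu(w)+q,\,u(w)-u(w')\rangle=(\xi-\xi')^{\mathrm T}N_0\xi+\tilde c^{\mathrm T}(w-w')+O(\delta^2\dim w).$$

Given $\varepsilon'\le1$, choose $h$ and $\delta$ so that $4^{-h}\sum_v\mu_v$ and the last error term are both at most $\varepsilon'$. If $u(w)$ has gap at most $\varepsilon'$, then for every $\zeta\in[-1,1]^V$,

$$(\xi-\zeta)^{\mathrm T}(N_0\xi+c)+\tfrac12\sum_v\mu_v(\xi_v^2-\zeta_v^2)\le3\varepsilon'.$$

Replacing $\zeta$ by $\xi+\sqrt{\varepsilon'}(\zeta-\xi)$ gives

$$(\xi-\zeta)^{\mathrm T}(N\xi+c)\le\Big(3+2\sum_v\mu_v\Big)\sqrt{\varepsilon'}.$$

Finally, divide the polytopes and $q$ by a bound $R\ge1$ for the entries of $u(w)$. This puts the polytopes in the unit cube and divides all gaps by $R^2$. □

We next allow auxiliary variables whose values are determined by the others. A *gadget* is a fixed generated matrix $\Gamma$ whose variables are divided into *ports* $P$ and *internal variables* $I$, with three properties.

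(G1) The term $\operatorname{diag}(\mu)$ in its representation (5) vanishes on $P$.

(G2) $\max_{i\in I}z_i(\Gamma_{II}z)_i>0$ for every $z\ne0$, that is, $\Gamma_{II}$ is a P-matrix.

(G3) $Z=-\Gamma_{II}^{-1}\Gamma_{IP}$ maps $[-1,1]^P$ into $[-1,1]^I$.

The set $I$ may be empty. The *response* of the gadget is $\widehat\Gamma=\Gamma_{PP}+\Gamma_{PI}Z$. A *connection* is a rational $P\times V$ matrix $L$ that maps $[-1,1]^V$ into $[-1,1]^P$ and has $L_{pv}=0$ whenever $\tau(p)\ne\tau(v)$.

**Lemma 2.** *Fix finitely many gadgets. Consider box problems whose matrices are presented as*

$$N=\operatorname{diag}(\mu)+\sum_k\omega_kL_k^{\mathrm T}\widehat\Gamma_kL_k, \tag{6}$$

*where the $\Gamma_k$ are among these gadgets, the $L_k$ are connections, and $\mu\ge0$, $\omega_k\ge0$ are rational. These problems reduce to $\mathrm{LVI}(M)$, preserving accuracy.*

**Proof.** For each $k$, introduce new internal variables $z^k$ with zero constant terms. Replace the $k$th summand of (6) by $\omega_k\Gamma_k$, pulled back along the map $(\xi,z^k)\mapsto(L_k\xi,z^k)$. By (G1), the enlarged matrix is generated.

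Take a point of the enlarged problem with gap at most $\varepsilon'$, and drop the index $k$. The point $z^*=ZL\xi$ is feasible by (G3), and the force on $z$ is $\omega\Gamma_{II}(z-z^*)$. Testing each coordinate against $z^*$ gives

$$\omega\,(z-z^*)_i\,\big(\Gamma_{II}(z-z^*)\big)_i\le\varepsilon'\qquad(i\in I).$$

By (G2) and compactness of the unit sphere, $\omega\|z-z^*\|^2=O(\varepsilon')$.

The force that this gadget exerts on $\xi$ differs from $\omega L^{\mathrm T}\widehat\Gamma L\xi$ by $\omega L^{\mathrm T}\Gamma_{PI}(z-z^*)$. This vector has $\ell_1$-norm $O(\sqrt{\omega\varepsilon'})$. So $\xi$ has gap at most $\varepsilon'+O(\sum_k\sqrt{\omega_k\varepsilon'})$ in the original problem. Now apply Lemma 1. □

### 4.2. Two gadgets

Call a nonempty set $J$ of blocks *active* if, for some $r$, there is an $a\in\mathbb R^{n\times r}$ with

$$a_i=0\quad(i\notin J),\qquad\langle a_i,(Ma)_i\rangle<0\quad(i\in J). \tag{7}$$

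The next lemma is a block form of the alternative for diagonal stability [3].

**Lemma 3.** *Let $D$ be a nonzero weight matrix such that $DM$ is symmetric or positive semidefinite. Then no weight of $D$ vanishes. Moreover, if $M$ fails (A), then the set of all blocks is active.*

**Proof.** Suppose that $D_i\ne0=D_j$. If $DM$ is symmetric, then $D_iM_{ij}=0$. If $DM$ is positive semidefinite, then the $(j,j)$ block of $DM+M^{\mathrm T}D$ is zero, so its $(i,j)$ block $D_iM_{ij}$ is zero too. In both cases no arc leaves the support of $D$, which contradicts irreducibility.

The vectors $(\langle a_i,(Ma)_i\rangle)_{i=1}^d$, over all $r$ and $a$, form a convex cone, since concatenating columns adds them. If this cone misses the open negative orthant, separation gives a nonzero weight matrix $D\ge0$ with $DM$ positive semidefinite. By the first part, (A) holds. □

A block is a *leader* if it belongs to an active set that is minimal under inclusion.

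**Lemma 4.** *For every leader $\ell$ there is a gadget with a single port, of type $\ell$, and with negative response. Consequently, every rational symmetric matrix on variables of type $\ell$ has a representation (6).*

**Proof.** Let $J\ni\ell$ be a minimal active set. The inequalities in (7) are strict, so $a$ can be chosen rational. Take one variable of each type in $J$, and put

$$C_{ij}=\langle a_i,M_{ij}a_j\rangle\qquad(i,j\in J).$$

Then $C=\sum_{k=1}^rA_k^{\mathrm T}MA_k$, where column $i$ of the channel $A_k$ is the part of the $k$th column of $a$ that lies in block $i$. By (7), the vector $\nu=-C\mathbf 1$ is positive.

Let $\ell$ be the port and let $I=J\setminus\{\ell\}$. Obtain $\Gamma$ from $C$ by adding $\nu_i$ to the diagonal entry of each $i\in I$. Then (G1) holds.

Suppose that a vector $z\ne0$ violates (G2), and extend it by zero outside $I$. For every $i$ in its support,

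$$z_i(Cz)_i\le-\nu_iz_i^2<0 .$$

The left side equals $\langle a'_i,(Ma')_i\rangle$, where $a'_j=z_ja_j$. So the support of $z$ is an active proper subset of $J$, which is impossible. This proves (G2).

The vector $\Gamma\mathbf 1$ vanishes on $I$. Hence $Z=\mathbf 1$, property (G3) holds, and $\widehat\Gamma=-\nu_\ell<0$.

Now let $S$ be symmetric. For each unordered pair $v\ne w$, use the connection $\frac12(e_v-\operatorname{sgn}(S_{vw})e_w)^{\mathrm T}$ with weight $4|S_{vw}|/\nu_\ell$. This produces the off-diagonal entries of $S$. Each diagonal entry can then be raised by $\mu_v$ or lowered by using the connection $e_v^{\mathrm T}$. □

The second gadget passes an interaction along a chain. A *walk* from block $i_0$ to block $i_r$ is a sequence of index pairs $(j_s,k_s)$, $1\le s\le r$, with $j_s$ in block $i_{s-1}$ and $k_s$ in block $i_s$. Writing $m_{jk}$ for the entries of $M$, we define its forward and backward products by

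$$\pi=\prod_sm_{j_sk_s},\qquad\pi'=\prod_sm_{k_sj_s}.$$

Part (ii) below is a signed version of Kolmogorov's cycle criterion [17].

**Lemma 5.** *(i) Every walk with $r\ge1$ gives a gadget with two ports, of types $i_0$ and $i_r$. The off-diagonal entries of its response are $\kappa\pi$ and $\kappa\pi'$, for some $\kappa\ne0$.*

*(ii) If $\pi=\pi'$ for every closed walk at some block $\ell$, then $GM$ is symmetric for a weight matrix $G$ with nonzero weights.*

**Proof.** (i) Take variables $0,\dots,r$ of types $i_0,\dots,i_r$, with ports $0$ and $r$. For each $s$ use the channel $\xi\mapsto\xi_{s-1}e_{j_s}+\xi_se_{k_s}$. The resulting matrix is tridiagonal, with $\Gamma_{s-1,s}=m_{j_sk_s}$ and $\Gamma_{s,s-1}=m_{k_sj_s}$.

Add a large rational constant to the internal diagonal entries. Then $\Gamma_{II}$ is positive definite and $Z$ is as small as we wish, so (G1)–(G3) hold. The cofactor formula for the corner entries of $\Gamma_{II}^{-1}$ gives the claim with $\kappa=(-1)^{r-1}/\det\Gamma_{II}$, where an empty determinant is $1$.

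(ii) For each block $i$, choose a walk $W_i$ from $\ell$ to $i$ with forward product $\pi_i\ne0$. For $i=\ell$ take the empty walk. By irreducibility, $W_i$ extends to a closed walk with nonzero forward product. Hence its backward product $\pi'_i$ is nonzero too. Put $G_i=\pi_i/\pi_i'$.

Let $j$ and $k$ be indices in blocks $i$ and $i'$. Follow $W_i$, then the pair $(j,k)$, and then $W_{i'}$ in reverse. The hypothesis gives

$$\pi_i\,m_{jk}\,\pi'_{i'}=\pi'_i\,m_{kj}\,\pi_{i'},$$

that is, $G_im_{jk}=G_{i'}m_{kj}$. □

### 4.3. A hard min–max problem

We need one source of PPAD-hardness, which we do not claim as new. Hardness of min–max problems on product sets is due to Bernasconi and Castiglioni [5]; see [6] for quadratic objectives. We include a proof of the exact form that we use. It adapts the idea of [5] of cancelling an unknown feedback coefficient by a grid of guesses.

**Lemma 6.** *Given a quadratic polynomial $f(x,y)$ on a cube, it is PPAD-hard to find a point of gap at most $\varepsilon$ for the operator $(\nabla_xf,-\nabla_yf)$. This holds even when the coefficients and $1/\varepsilon$ are polynomially bounded.*

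**Proof.** We work on cubes with side $[0,1]$, which is equivalent by an affine change of variables.

*Step 1: the starting problem.* In Pure-Circuit one must assign a value in $\{0,1,\bot\}$ to each of $p$ nodes. Each node is the output of exactly one gate, and each gate involves three distinct nodes.

- A NOR gate must output $1$ if both inputs are $0$, and must output $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output must lie in $\{0,1\}$, and both must equal the input if the input lies in $\{0,1\}$.

This problem is PPAD-complete [11].

Define an affine map $\psi(b)=Bb+\psi(0)$ on $[0,1]^p$ as follows. For a NOR gate with inputs $i,j$ and output $v$, put $\psi_v=b_i+b_j-\frac12$. For a PURIFY gate with input $i$ and outputs $v,w$, put $\psi_v=\frac14-b_i$ and $\psi_w=\frac34-b_i$. Then $|\psi_v|\le2$, and each row of $B$ has at most two nonzero entries, equal to $\pm1$.

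Read $b_v\le0.1$ as $0$, $b_v\ge0.9$ as $1$, and all other values as $\bot$. The circuit is then solved by every $b$ such that, for all $v$,

$$\psi_v(b)\ge0.1\Rightarrow b_v\le0.1,\qquad\psi_v(b)\le-0.1\Rightarrow b_v\ge0.9 . \tag{8}$$

*Step 2: a cubic objective.* Set

$$\delta=\frac1{5\cdot10^4p},\qquad K=\Big(\frac{601p^2}{\delta^2}\Big)^2,\qquad W=\frac{p^2\sqrt K}\delta,\qquad\eta=\frac\delta{K^2}.$$

Note that $K\delta=601W$. The minimizing variables are $b,s,x^{vk}\in[0,1]^p$ and the maximizing variables are $y^{vk}\in[0,1]^p$, for $1\le v\le p$ and $1\le k\le K$. Put

$$z^{vk}=x^{vk}-y^{vk},\qquad E_v=\sum_k\|z^{vk}\|^2,\qquad H_v=\sum_k\psi(x^{vk})^{\mathrm T}z^{vk},$$

$$f_3=\sum_v\Big\{s_v\big(300W\psi_v(b)+H_v\big)+600Wb_v(4p-E_v)+\sum_kk\delta\|z^{vk}\|^2\Big\}.$$

Suppose that every coordinate has gap at most $\eta$. We claim that $b$ or one of the $y^{vk}$ satisfies (8).

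Fix $v$ and put $\gamma_k=2(k\delta-600Wb_v)$. Omitting superscripts, the forces on $x^{vk}$ and $y^{vk}$ are

$$s_v\psi(x)+s_vB^{\mathrm T}z+\gamma_kz\qquad\text{and}\qquad s_v\psi(x)+\gamma_kz .$$

Testing $x_j$ against the value $y_j$, and $y_j$ against the value $x_j$, gives

$$|\gamma_k|z_j^2\le\eta+3ps_v|z_j|.$$

If $|\gamma_k|\ge\delta$, it follows that $|z_j|\le3ps_v/|\gamma_k|+1/K$. The $\gamma_k$ are spaced $2\delta$ apart. So at most one of them has $|\gamma_k|<\delta$, and the sum of $1/|\gamma_k|$ over the others is at most $4\sqrt K/\delta$. Therefore

$$E_v\le\sum_k\|z^{vk}\|_1\le2p+12Ws_v,\qquad|H_v|\le28W. \tag{9}$$

The force on $b_v$ is $300W(B^{\mathrm T}s)_v+600W(4p-E_v)$, and $|(B^{\mathrm T}s)_v|\le p$. Hence

$$E_v\le3p\Rightarrow b_v\le\eta,\qquad E_v\ge5p\Rightarrow b_v\ge1-\eta. \tag{10}$$

Assume that no $y^{vk}$ satisfies (8). We check both implications for $b$.

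If $\psi_v(b)\ge0.1$, the force on $s_v$ is at least $2W$ by (9). So $2Ws_v\le\eta$ and $E_v\le3p$. By (10), $b_v\le0.1$.

If $\psi_v(b)\le-0.1$, the force on $s_v$ is at most $-2W$, so $s_v\ge\frac12$. Since $K\delta\ge600W+1$, there are $1/\delta$ indices $k$ with $0<\gamma_k\le2$. For each of them, $y=y^{vk}$ violates (8) at some coordinate $j$. Say that $\psi_j(y)\ge0.1$ and $y_j>0.1$; the other case is symmetric. The force on $y_j$ is then at most $10\eta$, and it is at least $\frac1{20}-4\|z\|_\infty$. Thus $\|z\|_\infty\ge\frac1{100}$. It follows that $E_v\ge10^{-4}/\delta=5p$, and (10) gives $b_v\ge0.9$. This proves the claim.

*Step 3: lowering the degree.* Apply the identity

$$24w_1w_2w_3=\sum_{\sigma,\sigma'=\pm1}\sigma\sigma'(w_1+\sigma w_2+\sigma'w_3)^3$$

to the cubic monomials. It writes $f_3$ as a quadratic plus polynomially many terms $\alpha t^3$. Here $\alpha$ is polynomially bounded and $t$ is a linear form with $|t|\le3$ on the cube.

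Let $1/\theta$ be an integer and put $t_i=-3+i\theta$. Replace each term $\alpha t^3$ by

$$27\alpha t+\sum_{i=1}^{6/\theta}\beta_i\zeta_i(t-t_i),\qquad\beta_i=3\alpha(t_i^2-t_{i-1}^2). \tag{11}$$

The new variable $\zeta_i\in[0,1]$ maximizes if $\beta_i>0$ and minimizes otherwise. Its gap is $|\beta_i|\,|t-t_i|\,|\zeta_i-\chi_i|$, where $\chi_i$ is the indicator of $t\ge t_i$.

The derivative of (11) in $t$ is $27\alpha+\sum_i\beta_i\zeta_i$. With $\chi_i$ in place of $\zeta_i$, this sum telescopes to within $18|\alpha|\theta$ of $3\alpha t^2$. At most two indices have $|t-t_i|<\theta$, and $|\beta_i|\le18|\alpha|\theta$. If the total gap is at most $\varepsilon=\theta^2$, the other indices contribute at most $\theta$ to $\sum_i|\beta_i||\zeta_i-\chi_i|$.

Thus the derivative is within $(54|\alpha|+1)\theta$ of $3\alpha t^2$. For a suitable polynomially bounded $1/\theta$, every original coordinate therefore has gap at most $\eta$ for $f_3$, and Step 2 applies. □

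### 4.4. The classification

**Theorem 3.** *(i) If some component of $M$ fails (A), then $\mathrm{LVI}(M)$ with $\varepsilon$ in binary is CLS-hard.*

*(ii) If some component satisfies neither (A) nor (B), then $\mathrm{LVI}(M)$ is PPAD-hard, even with $1/\varepsilon$ in unary.*

**Proof.** We may assume that $M$ is that component. By Lemma 3 it has a leader $\ell$.

(i) By Lemmas 2 and 4, every box problem with a symmetric matrix reduces to $\mathrm{LVI}(M)$. Finding an approximate KKT point of a quadratic program on a cube, with the tolerance in binary, is CLS-hard [14]. A point of sufficiently small gap $\varepsilon$ yields such a KKT point after the coordinates within $\sqrt\varepsilon$ of a bound are moved to that bound. This proves (i).

(ii) We distinguish two cases.

*Case 1: no weight matrix with nonzero weights makes $GM$ symmetric.* By Lemma 5(ii), there is a closed walk at $\ell$ with $\pi\ne\pi'$. Give all variables the type $\ell$, and connect the ports of the gadget of this walk to $\xi_v$ and $\pm\xi_w$, where $v\ne w$.

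By choosing the sign and the weight, we can add any rational multiple of $(\pi,\pi')$ to the pair of entries $(N_{vw},N_{wv})$. Apart from these, only diagonal entries change. Lemma 4 lets us add any symmetric matrix. Since $(\pi,\pi')$ and $(1,1)$ are linearly independent, every rational matrix has a representation (6). This includes the matrices of Lemma 6.

*Case 2: $GM$ is symmetric for such a $G$.* Condition (B) fails for both $G$ and $-G$. So weights of both signs occur, and on each of the two sign classes the principal submatrix of $|G|M$ is symmetric but not positive semidefinite.

For either class, take an eigenvector $a$ of this submatrix with eigenvalue $\sigma<0$, and extend it by zero. For each block $i$ of that class,

$$\langle a_i,(Ma)_i\rangle=\sigma\|a_i\|^2/|G_i| .$$

Hence the blocks on which $a$ is nonzero form an active set, and this set contains a minimal one. We thus obtain leaders $\ell_+$ and $\ell_-$ with $G_{\ell_+}>0>G_{\ell_-}$.

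Choose a walk from $\ell_+$ to $\ell_-$ with $\pi\ne0$. Symmetry of $GM$ gives $G_{\ell_+}\pi=G_{\ell_-}\pi'$, so $\rho=-\pi'/\pi$ is positive.

Take an instance from Lemma 6. Give the minimizing variables the type $\ell_+$ and the maximizing variables the type $\ell_-$. Multiply the forces on the latter by $\rho$, which changes the gap by at most a constant factor. The matrix becomes

$$\begin{pmatrix}S_1&C\\ (\pi'/\pi)\,C^{\mathrm T}&S_2\end{pmatrix},\qquad S_1,S_2\ \text{symmetric}.$$

Copies of the gadget of the walk produce the two off-diagonal blocks. Lemma 4, applied to both leaders, corrects the two diagonal blocks.

In both cases the representation (6) is computed in polynomial time and has polynomially bounded coefficients. Lemmas 2 and 6 complete the proof. □

## 5. Extensions and conclusions

The boundary between the cases can be sharp and explicit. Let $M=I+\gamma\Pi$, where $\gamma$ is rational, $\Pi$ is a cyclic permutation matrix of order three, and each index is a block. Averaging the weights over cyclic shifts shows that (A) holds exactly when $M$ itself is positive semidefinite, that is, when $-1\le\gamma\le2$. Condition (B) fails for $\gamma\ne0$. So the problem is polynomial on this interval and PPAD-complete outside it, although $M$ is a P-matrix for every $\gamma>-1$.

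For $n\ge3$, condition (B) forces $m_{12}m_{23}m_{31}=m_{21}m_{32}m_{13}$. Consider a matrix without zero entries that violates this identity, as a generic matrix does. Either He's method applies after the blocks are rescaled, or the problem is PPAD-complete.

The linear classification also determines a nonlinear one. Fix a polynomial map $F:\mathbb R^n\to\mathbb R^n$ with rational coefficients and a block partition. Let $\mathrm{VI}(F)$ be problem (1) with $F$, in place of $M$, applied to each column. Draw an arc $i\to j$ when the block $(i,j)$ of the Jacobian $F'$ is not identically zero. A strongly connected component $J$ is said to satisfy (A) or (B) if one choice of weights works for all the matrices $F'(a)_{JJ}$, $a\in[-1,1]^n$.

**Theorem 4.** *If every component of $F$ satisfies (A) or (B), then $\mathrm{VI}(F)$ is solvable in time polynomial in the input length and $1/\varepsilon$. Otherwise it is PPAD-complete, even with $1/\varepsilon$ in unary.*

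**Proof.** Membership in PPAD follows as in Theorem 2, with the Lipschitz constant of $I-F$ on the cube in (2).

For the algorithm, treat the components in order. Under (A) the weighted operator is monotone. Under (B) it has the form $(\nabla_xf,-\nabla_yf)$, where $f$ is concave in $y$ and has a uniformly bounded Hessian. Inequalities (3) and (4) use nothing more. So it suffices to solve problems with a monotone Lipschitz operator.

For these, add $\eta u$ to the operator. The classical projection step, with step length of order $\eta$, is then a contraction with ratio at most $1-c\eta^2$ for a constant $c>0$. With $\eta$ inversely polynomial and the iterates rounded to polynomial length, this takes polynomial time. Irrational weights are handled as in Theorem 2.

Now let $J$ satisfy neither condition. Exhaust the rational points of the open cube by increasing finite sets $S_k$, and put

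$$M_k=\bigoplus_{a\in S_k}F'(a)_{JJ},$$

where block $i$ consists of the blocks $i$ of all the summands. For large $k$, the matrix $M_k$ is irreducible.

Suppose that all these $M_k$ satisfied (A) or (B). Along a subsequence, the same condition would hold with the same sign pattern, and the weights, normalized to length one, would converge. By Lemma 3, no limiting weight vanishes. By density and continuity, $J$ would then satisfy that condition, a contradiction. Hence some irreducible $M_k$ satisfies neither condition, and $\mathrm{LVI}(M_k)$ is PPAD-hard.

Take an instance of $\mathrm{LVI}(M_k)$. Split each column $\tilde u$ of its unknown into its parts $\tilde u^a$, $a\in S_k$, and split its constant term $\tilde q$ in the same way. Represent $\tilde u^a$ by the column $a+\delta\tilde u^a$, whose rows outside $J$ are fixed at $a$. Give this column the constant term $\delta\tilde q^a-F(a)$ on the rows of $J$.

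For small $\delta$, the new feasible set is a product of polytopes in the cube. By Taylor's formula, the new gap is $\delta^2$ times the old gap, up to an error $O(m\delta^3)$. Taking $\delta$ to be a small multiple of $\varepsilon/m$ and asking for gap $\delta^2\varepsilon/2$ completes the reduction. □

The classification concerns a fixed operator, a growing number of columns, and arbitrary bounded polytopes in each block. Restricting the sets can make more matrices tractable; on a box, for example, the columns decouple. We have not classified intermediate families of sets. The most interesting of these is the family of network flow polytopes, where a classification would settle the complexity of multiclass traffic equilibrium for each interaction matrix.
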